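# One outlier can make almost every restart of EM degenerate in Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

When EM degenerates in a Gaussian mixture with unequal variances, the usual remedy is to restart it at random. We show that this procedure need not stop. If one sufficiently remote point is added to any non-constant univariate sample then, for every number $K\ge2$ of components, the likelihood has no local maximum and EM drives it to infinity from almost every start. We also determine how remote the point must be, in units of the sample range. For $n$ regularly spaced observations and fixed $K$, a distance of order $\sqrt n$ suffices, and this order cannot be improved in general. For $n$ observations from a normal mixture, fixed $K$ and distance $\exp(s^2n^2/2)$, the probability that almost every start degenerates tends to $P(\mathrm{Poisson}(1/s)\le K-2)$. In higher dimensions, a remote outlier in a generic direction still removes all local maxima.

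**Keywords**

Degeneracy, EM algorithm, Gaussian mixtures, random restarts, outliers, spurious maxima.

## 1 Introduction

Gaussian mixtures are usually fitted with the EM algorithm (Dempster et al. 1977). On the real line, the density and the likelihood are

$$f(x)=\sum_{k=1}^Kp_k\,\phi(x|\mu_k,\sigma_k^2),\qquad \ell(\theta)=\prod_i f(x_i),\tag{1}$$

where $\phi$ is the normal density and $\theta$ ranges over the set $\Theta$ of parameters with positive proportions and variances. The likelihood is unbounded (Day 1969), so the estimator sought is a local maximum. For a large sample from the model, a consistent one exists (Redner and Walker 1984).

We say that a run of EM *degenerates* if its likelihood tends to infinity, which forces the smallest variance to zero. Biernacki and Chrétien (2003) proved that degenerate solutions attract nearby runs very quickly, and Ingrassia and Rocci (2011) treated the multivariate case. Since a failed run reveals itself so fast, Biernacki and Chrétien defended the practice of restarting at random. This presupposes that some restart succeeds. Must one?

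Outliers are the natural suspects. Archambeau et al. (2003) explain how a component that isolates an outlier collapses. Hennig (2004) shows that one outlier can break down the global maximizer under a lower bound on the variances. Neither result excludes a local maximum elsewhere. Global results on EM mostly assume known variances. In that setting Balanov and Bendory (2026) prove global convergence of univariate population EM with free weights. With fixed weights, Jin et al. (2016) give examples where a random start reaches a bad critical point with probability at least $1-e^{-cK}$, so that exponentially many restarts are needed.

In this paper we show that infinitely many restarts may not suffice, even for $K=2$. We say that degeneracy is *total*, for a given sample and a given $K$, if $\ell$ has no local maximum in $\Theta$ and EM degenerates from Lebesgue-almost every start. In the next section we prove that one outlier can make degeneracy total on any non-constant univariate sample, and we find the distance required. The last section discusses consequences and limitations.

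## 2 EM algorithm in the presence of an outlier

The sample consists of $n\ge2$ *inliers*, not all equal, and one *outlier*. By affine equivariance we take

$$-1=x_1\le\dots\le x_n=0,\qquad x_0=L>0,$$

and we put $N=n+1$ and $\epsilon=\sqrt N/L$. We begin with a limiting case that shows the mechanism.

### 2.1 A solvable example

Seen from far away, the sample has $n$ points at $0$ and one point at $1$. After one iteration on these data, component $k$ has some mean $q_k$ and variance $q_k(1-q_k)$. With $r_k=q_k/(1-q_k)$, EM becomes

$$\ln r_k^+=\sinh(\ln r_k)+\ln\frac{f(0)}{nf(1)}.$$

The last term does not depend on $k$, and $\sinh$ increases distances. Components that share the outlier therefore repel one another. For an actual sample we must also deal with components fitted to the inliers alone, and with proportions that tend to zero.

### 2.2 Existence of total degeneracy

#### 2.2.1 Notations

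Sums over $i$ run from $0$ to $n$. The letters $c,C$ denote positive constants that may change from line to line. Let $h_k=\phi(\cdot|\mu_k,\sigma_k^2)$, $t_{ik}=p_kh_k(x_i)/f(x_i)$ and

$$Z(\mu,v)=\frac1N\sum_i\frac{\phi(x_i|\mu,v)}{f(x_i)},\qquad Z_k=Z(\mu_k,\sigma_k^2),\qquad w_{ik}=\frac{h_k(x_i)}{NZ_kf(x_i)}.$$

Up to normalization, $Z$ is the gradient function of Lindsay (1983). We write $Z^{(j)}$ for its $j$th derivative in $\mu$. It solves the heat equation $\partial_vZ=Z^{(2)}/2$.

An EM iteration replaces $p_k$ by $p_kZ_k$, and $(\mu_k,\sigma_k^2)$ by the mean and variance of the sample under the weights $w_{ik}$. This map is analytic near every point of the set $\bar\Theta$ obtained by allowing zero proportions. A fixed point in $\bar\Theta$ is *stable* if the Jacobian has no eigenvalue of modulus greater than one.

By Lemma 1 of the Appendix, almost every run degenerates or converges to a stable point. By Lemma 2, local maxima are stable. So **degeneracy is total whenever there is no stable point.**

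#### 2.2.2 Narrow and wide components

Fix a stable point, and let $n_k=Np_k$ and $z_{ik}=(x_i-\mu_k)/\sigma_k$. The fixed point equations and the bound $Z_k\le1$ of Lemma 2 give

$$t_{ik}=n_kw_{ik},\qquad \sum_iw_{ik}z_{ik}=0,\qquad\sum_iw_{ik}z_{ik}^2=1,\qquad h_k(x_i)\le Nf(x_i).\tag{2}$$

In particular $\sum_kp_kw_{0k}=1/N$ and, by Chebyshev's inequality,

$$n_k\le\tfrac43\,\#\{i:|z_{ik}|\le2\}.\tag{3}$$

Among components with positive proportion, one with the largest $h_k(x_i)$ is called *dominant* at $x_i$. It has $h_k(x_i)\ge f(x_i)$, hence $w_{ik}\ge1/N$ and $z_{ik}^2\le N$.

The *core* of component $k$ is the set of observations with $|z_{ik}|\le R_k:=\max(4,\sqrt{2n_k})$. Note that $R_k\le R:=3\sqrt N$. Outside the core $t_{ik}\le1/2$ by (2), so Lemma 2(a) gives

$$\sum_{x_i\notin\,\mathrm{core}}w_{ik}z_{ik}^4\le6.\tag{4}$$

These observations thus contribute at most $3/128$, $3/32$ and $3/8$ to the absolute moments of orders $0$, $1$ and $2$. The conditional variance of $z_{ik}$ on the core then exceeds $1/4$, so the core has diameter at least $\sigma_k$.

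Call a component *wide* if its core contains $x_0$, and *narrow* otherwise.

- The core of a narrow component contains two distinct inlier values, and $\sigma_k\le1$.
- The core of a wide component contains an inlier, so $\sigma_k\ge1/(6\epsilon)$ and $h_k\le3\epsilon$.

Call an inlier *near* if $|z_{ik}|\le R$ for some narrow $k$, and *far* if $f(x_i)\le54\epsilon$. An inlier is near if its dominant component is narrow, and far if that component is wide. By (2), a far inlier satisfies

$$|z_{ik}|\ge\tau:=\Big(2\ln\frac{L}{136N^{3/2}}\Big)^{1/2}\quad\text{for every narrow }k,\tag{5}$$

provided the logarithm is positive. When $\tau>R$, the two classes are disjoint. Lemma 3 shows that both are nonempty when $K\ge2$ and $\epsilon$ is at most an absolute constant $\epsilon_0$.

#### 2.2.3 Total degeneracy

Consider the gaps between successive distinct inlier values. Let $\rho\ge1$ be the largest ratio, in either order, of two adjacent gaps. Put $\rho=1$ if there is only one gap.

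**Theorem 1** *There is an absolute constant $C$ such that, if $\ln L\ge Cn\rho^2$, degeneracy is total for every $K\ge2$.*

*Conversely, for each $\rho\ge2$ and all large $n$, there is a sample with ratio $\rho$ and $\ln L=n\rho^2/2$ on which, for $K=2$, a nonempty open set of starts does not degenerate.*

**Proof** For $C$ large we have $\epsilon\le\epsilon_0$ and $\tau>3\rho R$. Suppose that a stable point exists. There are then two successive inlier values $a$ and $b$, with $a$ near and $b$ far. Assume $a<b$, the other case being symmetric.

For some narrow $k$, the interval $[\mu_k-R\sigma_k,\mu_k+R\sigma_k]$ contains $a$. It contains two distinct inlier values and lies to the left of $b$, so the gap preceding $a$ is at most $2R\sigma_k$. By (5), $b-a\ge(\tau-R)\sigma_k$. Hence $\rho\ge(\tau-R)/(2R)>\rho$, a contradiction.

For the converse take, before normalization, $n-2$ inliers at $0$, one at $1$ and one at $1+\rho$. Apply Lemma 4 with $\eta=1/n$, where the second class is $\{1+\rho,x_0\}$ and the first class contains the rest. At every observation, $p_2h_2=e^{O(\ln n)}/L$ and $z_{i2}=O(1)$. Also $p_1h_1=\exp(-z_{i1}^2/2+O(\ln n))$, with $z_{i1}^2\le n-2$ in the first class and $z_{i1}^2\ge(1+\rho)^2(n-2)$ in the second. Every term of (14) is therefore exponentially small in $n$. ∎

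### 2.3 Critical distance of the outlier

The bound of Theorem 1 has the right order in the worst case. We now study two kinds of samples more closely.

#### 2.3.1 Regularly spaced samples

**Theorem 2** *Let $K\ge2$. Suppose the inliers are distinct and their largest gap is at most $\Gamma$ times their smallest. There is a constant $C$, depending only on $K$ and $\Gamma$, such that degeneracy is total if $L\ge C\sqrt n$.*

*Conversely, for each $K$ there are a value of $\Gamma$ and a sequence of such samples for which, if $L=o(\sqrt n)$ and $n$ is large, a nonempty open set of starts does not degenerate.*

For instance, degeneracy is total on the sample $1,2,\dots,n,C_Kn^{3/2}$ for every $n\ge2$, with a suitable constant $C_K$.

**Proof** Constants here depend on $K$ and $\Gamma$. All gaps lie between $c/n$ and $C/n$. Suppose that a stable point exists and $\epsilon\le\min(\epsilon_0,1/6)$.

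For narrow $k$, (3) gives $n_k\le C(1+n\sigma_k)$. If $n\sigma_k\le1$, then $R_k\le C$, and $\sigma_k\ge c/n$ because the core contains two inliers. Wide components have $\sigma_k\ge1$. Thus, for all $k$,

$$\sigma_k\ge c/n,\qquad n_k\le Cn\sigma_k.\tag{6}$$

By Lemma 3 there is a narrow component $k$. Some inlier has $|z_{ik}|\le1$, and $\sigma_k\le1$, so at least $cn\sigma_k$ inliers have $|z_{ik}|\le2$. At these points $h_k\ge c/\sigma_k$. Since $Z_k\le1$, one of them has $f(x_i)\ge c$.

Let $F=\max_kp_kh_k$, so that $f/K\le F\le f$. Divide $[-1,0]$ into at most $K^2+1$ closed intervals, on each of which $F=p_kh_k$ for a single $k$. An inlier in such an interval has $t_{ik}\ge1/K$. So the interval contains at most $Kn_k$ inliers and, by (6), has length at most $C\sigma_k$. Moreover (6) gives $F(x)\le C\exp(-(x-\mu_k)^2/2\sigma_k^2)$ on it.

Consequently, if $F\ge c$ at one point of the interval, then $|x-\mu_k|\le C\sigma_k$ throughout it, and $F\ge c'$ throughout it. Passing from interval to interval, we get $f\ge c$ on $[-1,0]$. For small $\epsilon$ this contradicts Lemma 3(c).

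For the converse, take a normal mixture with $K$ distinct components. Its Fisher information is positive definite, so the Jacobian of population EM at the true parameter has its eigenvalues in $[0,1)$. That map therefore sends some small closed ellipsoid into its own interior.

Truncate the mixture to a long fixed interval, and take its quantiles of orders $(i-1)/(n-1)$ as inliers. Their gaps have bounded ratios. Truncation and discretization change the weighted moments used by EM arbitrarily little, uniformly on the ellipsoid. The outlier changes them by $O((1+L^2)/n)$. The ellipsoid therefore remains invariant. ∎

#### 2.3.2 Random samples

Random samples contain very close pairs of points, which create spurious solutions (Day 1969, Améndola et al. 2015). These turn out to be the last solutions to disappear, and they determine a limit law that does not depend on the sampled mixture.

**Theorem 3** *Fix $K\ge2$ and $s>0$. Draw the inliers independently from a fixed normal mixture with any finite number of components, and normalize their range. If $\sqrt{2\ln L}/n\to s$, then*

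$$P(\text{degeneracy is total})\longrightarrow e^{-1/s}\sum_{j=0}^{K-2}\frac{s^{-j}}{j!}.\tag{7}$$

*With the complementary limiting probability, a nonempty open set of starts does not degenerate.*

**Proof** Put $T=\ln L$, so that $T\sim s^2n^2/2$ and $\tau\sim sn$. Define

$$g_i=x_{i+1}-x_i,\qquad\rho_i=\frac{2\min(g_{i-1},g_{i+1})}{g_i},\qquad M=\#\{2\le i\le n-2:\rho_i>sn\}.$$

By Lemma 5(a), $M$ is asymptotically Poisson with mean $1/s$. Fix $\delta>0$, work on the events of Lemma 5(b,c), and let $n$ be large. We show that $M\ge K-1$ yields an open set of non-degenerate starts, and that a stable point can exist only if $M\ge K-1$. Letting $\delta\to0$ then proves the theorem.

*Step 1: $K-1$ pairs suffice.* Take as classes $K-1$ pairs $\{x_i,x_{i+1}\}$ with $\rho_i>(s+\delta)n$, which are necessarily disjoint. Put all other observations in a last class, and use the notation of Lemma 4.

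At each observation, the weighted density of its own class is at least $e^{-T-O(n)}$. If $k$ is a pair not containing $x_i$, then $|z_{ik}|\ge(s+\delta)n$, $a_{ik}\le\exp(T+O(n)-z_{ik}^2/2)$ and $b_{ik}=z_{ik}^2+O(n)$. If $x_i$ belongs to a pair and $k$ is the last class, then $a_{ik}\le e^{-T+O(\ln n)}$ and $b_{ik}=O(n)$. So (14) holds with $\eta=1/n$.

*Step 2: narrow cores are pairs.* From now on, fix a stable point. A narrow component has an inlier with $|z_{ik}|\le1$ and another with $|z_{ik}|\ge\tau$, so $\sigma_k=O(1/n)$. By (3) and Lemma 5(b), $n_k=O(n^{0.1})$, and hence $R_k\le n^{0.06}$.

At a near inlier, $f(x_i)\ge e^{-O(n)}$ by (2). A component with $t_{ik}\ge1/K$ must then be narrow, and it has $|z_{ik}|\le\sqrt{Kn_k}\le n^{0.06}$. The interval $\mu_k\pm n^{0.06}\sigma_k$ contains $x_i$ and at least one more inlier. By (5), it follows that

$$x_i\text{ has a near neighbor within distance }Cn^{-0.94}|x_i-x_j|,\quad\text{for every far }x_j.\tag{8}$$

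Consider a maximal run of near inliers. It has a far neighbor $x_j$, say on its right. By (8), $x_{j-2}$ is near and $g_{j-2}$ is short in the sense of Lemma 5. If $x_{j-3}$ were near, (8) would make $g_{j-3}$ or $g_{j-4}$ short too, which Lemma 5(b) excludes. So each run is a pair flanked by far inliers, and each narrow core is such a pair.

The narrow components have total proportion $o(1)$, so some wide component has $w_{0k}\le2/N$. By Lemma 3 it is the only wide component, and $w_{0k}\ge1/N$. Its mean is of order $L/N$ and its variance is of order $L^2/N$. On $[-1,0]$, its density and its logarithmic derivative are therefore both $e^{-T+O(\ln n)}$. Since all gaps are at least $n^{-3}$, we also have

$$e^{-T-O(n)}\le f(x_i)\le n^{O(1)}\qquad(0\le i\le n).\tag{9}$$

*Step 3: these pairs are counted by $M$.* Fix a narrow core $\{x_-,x_+\}=\{x_i,x_{i+1}\}$, and let $G$ be the set of components having this core. Let $u$ be the affine coordinate in which $x_\pm=\pm1$.

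For $k\in G$, all other observations have $|z|\ge\tau$. By (4) they contribute $o(1)$ to the moments of order at most two. Thus $n_k\le2+o(1)$ and $R_k=4$. By (2), the ratio $r_k=w_{+k}/w_{-k}$ is bounded away from $0$ and $\infty$, with $z_{+k}^2=1/r_k+o(1)$ and $z_{-k}^2=r_k+o(1)$. The definition of the weights now gives

$$\psi(r_k)=\ln\frac{f(x_-)}{f(x_+)}+o(1),\qquad\text{where }\psi(r)=\ln r+\frac1{2r}-\frac r2.\tag{10}$$

As $\psi$ is strictly decreasing, the $r_k$ agree up to $o(1)$.

On the pair, $f\ge c/N$. Components outside $G$ have density at most $54N\epsilon$ there, since each is wide or is separated from the pair by a far inlier. Hence $\sum_{k\in G}n_kw_{\pm k}\to1$, and so $r_k\to1$. It follows that $f(x_-)/f(x_+)\to1$ and that, in the coordinate $u$, $(\mu_k,\sigma_k^2)\to(0,1)$.

The nearest other inlier is far and has coordinate $u_*=\pm(\rho_i+1)$. So $\rho_i\ge(s-o(1))n$ by (5), and $\rho_i>(s+\delta)n$ by Lemma 5(c).

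*Step 4: each pair carries only one component.* Suppose $|G|\ge2$. We first show that the members of $G$ coincide.

In the coordinate $u$, a multiple of $Z$ converges with its derivatives to $\phi(-1|\mu,v)+\phi(1|\mu,v)$ on a fixed neighborhood of $(0,1)$. This follows from (9), because the other observations have $|u|\ge(s+\delta)n$. At $(0,1)$, the second $\mu$-derivative of the limit is zero and the fourth is $-4\phi(1|0,1)<0$.

So on a small fixed rectangle $Z^{(4)}<0$, and $\{Z^{(2)}=0\}$ is a graph $v=V(\mu)$ over an interval, with $V'=-2Z^{(3)}/Z^{(4)}$. Along this graph,

$$\frac{d}{d\mu}Z^{(1)}=-\frac{(Z^{(3)})^2}{Z^{(4)}}\ge0.$$

Critical points of $Z$ are isolated (see the proof of Lemma 1), so the rectangle contains at most one. The members of $G$ therefore share their parameters $(\mu,v)$, their density $h$ and their weights $w$. By Lemma 2(c), their weighted skewness is zero. We derive two incompatible estimates of $\mu$.

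Let $\omega$ be the weight of $u_*$. Since $u_*$ is far, (9) gives $\ln\omega=T-\rho_i^2/2+o(n^2)$. By (9) and Lemma 5(c), the remaining observations outside the pair contribute $o(\omega)$ to $\sum w|u|^3$. Therefore

$$\sum wu^3=\mu+(1+o(1))\,\omega u_*^3,\qquad\sum wu^2=1+o(1).$$

Zero skewness means $\sum wu^3-3\mu\sum wu^2+2\mu^3=0$, which gives $2\mu\sim\omega u_*^3$. Hence

$$w_+-w_-\sim\mu,\qquad\ln|\mu|=T-\rho_i^2/2+o(n^2).\tag{11}$$

Next, write $f=p_Gh+\tilde f$ with $p_G=\sum_{k\in G}p_k$. Let $\beta_\pm$ be the value of $\tilde f/(p_Gh)$ at $x_\pm$. Then $Np_Gw_\pm=1/(1+\beta_\pm)$ and $Np_G\to2$. By Lemma 5(c), the other narrow components contribute at most $\exp(-n^{2.05})$ to $\tilde f(x_\pm)$. The estimates for the wide component then show that $\beta_\pm$ and $\gamma:=\ln(\tilde f(x_+)/\tilde f(x_-))$ are all $e^{-T+O(\ln n)}$. Since $\ln(\beta_-/\beta_+)=2\mu/v-\gamma$,

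$$\mu\sim w_+-w_-\sim\tfrac12\beta_+(2\mu/v-\gamma).$$

Thus $\mu\sim-\beta_+\gamma/2$ and $\ln|\mu|=-2T+O(\ln n)$. Comparison with (11) gives $\rho_i/n\to\sqrt3\,s$, which Lemma 5(c) excludes.

The $K-1$ narrow components therefore occupy distinct pairs, and $M\ge K-1$. ∎

### 2.4 Several dimensions

**Theorem 4** *Let the inliers affinely span $\mathbb R^d$, with $d\ge2$. Let $x_0=Ly$, where $y$ is parallel to no affine hyperplane spanned by inliers. For all large $L$ and every $K\ge2$, the likelihood with unrestricted covariance matrices has no local maximum. If moreover the inliers lie on no quadric, then from almost every start EM fails to converge to a point of $\Theta$.*

**Proof** Constants may depend on the inliers and on $y$, but not on $K$ or $L$. Suppose that a point of $\Theta$ is stable, and put $z_{ik}=\Sigma_k^{-1/2}(x_i-\mu_k)$. Define cores by $|z_{ik}|\le R$, for a constant $R\ge\sqrt{2dN}$.

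As in (4), for $R$ large the conditional covariance of $z_{ik}$ on the core is at least $I/2$. So the core spans $\mathbb R^d$, and $1-w_{0k}\ge c$. Also, the standard deviation of any linear form under $h_k$ is comparable to its range on the core.

If some component is narrow, its mean, covariance and inverse covariance are bounded. Then $f\ge h_k/N\ge c$ at all inliers.

The core of a wide component contains $x_0$ and $d$ inliers spanning a hyperplane $H$. These points form a simplex of volume at least $cL$, so $h_k\le C/L$. The component dominant at $x_0$ is wide. If a narrow component existed, this wide one would have $1-w_{0k}\le C/L$, a contradiction. So all components are wide.

Fix $k$ and put $q=w_{0k}$. The linear form normal to $H$ has standard deviation at least $cL$ and is bounded on the inliers. Applying (13) to it gives $|z_{0k}|^2\ge(1-O(L^{-2}))(1-q)/q$. Hence, for large $L$,

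$$q\,\frac{d+2+|z_{0k}|^4}{2}\ge(1-O(L^{-2}))\frac{(d+3)q+1/q-2}{2}\ge(1-O(L^{-2}))(\sqrt{d+3}-1)>1.$$

This holds for every $k$, contradicting Lemma 2(b). The last assertion follows from Step 3 of Lemma 1, which applies unchanged to quadratics in $d$ variables. ∎

## 3 Discussion

Restarting cannot replace a constraint or a penalty. Under total degeneracy, a loop that draws its starts from a density, and restarts after each degenerate run, almost surely never ends. Theorem 1 covers a nonempty open set of samples of each size $N\ge3$. Even under a correct model, this event therefore has a positive, though possibly tiny, probability. On such samples, any maximizer in $\Theta$ under the constraint of Hathaway (1985), or under a variance floor, must lie on the boundary of the constraint, however weak it is.

A successful restart need not be informative either. At the scale of Theorem 3, the proof shows that, with probability tending to one, every stable point consists of one wide component and $K-1$ components fitted to accidental pairs. The very large threshold measures how long these spurious solutions survive. When the spacing is regular, the threshold falls to order at most $\sqrt n$.

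Two limitations should be noted. First, a starting rule supported on a null set, such as placing centers at observations, is not covered by the almost-everywhere statements, although it cannot find a local maximum when none exists. Second, for $d\ge2$ we have not proved that the likelihood tends to infinity. Our control of components with vanishing proportions uses the one-dimensional heat equation, and we leave its extension open.

## Appendix

This appendix proves the five lemmas used above. Lemma 1 adapts to $\bar\Theta$ the Łojasiewicz argument of Absil et al. (2005) and the saddle avoidance argument of Lee et al. (2019). Lemma 4 follows the invariant region idea of Améndola et al. (2015).

**Lemma 1** *For a univariate sample with at least three distinct values, almost every run of EM degenerates or converges to a stable point.*

**Proof** *Step 1: compactness.* The likelihood is nondecreasing, so it is bounded along a run that does not degenerate. Consider such a run. After one iteration, the means and variances are bounded above in absolute value.

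For each $i$, some $k$ has $t_{ik}\ge1/K$. Then $p_k^+\ge1/(NK)$ and $(x_i-\mu_k^+)^2\le NK\sigma_k^{2+}$. So $f(x_i)\ge c$ along the run, and boundedness of $\ell$ gives $f(x_i)\le C$.

After an iteration, some observation lies within $\sigma_k$ of $\mu_k$. If $\sigma_k$ is below a small enough constant, all other sample values are at distance at least $c$ from $\mu_k$. Then

$$Z_k\ge c/\sigma_k\ge2,\qquad\sigma_k^{2+}\le Ce^{-c/\sigma_k^2}\le\sigma_k^2,$$

the second estimate being the mechanism of Biernacki and Chrétien (2003). The proportion $p_k$ would double forever, which is impossible. So the $\xi_k=(\mu_k,\sigma_k^2)$ stay in a compact subset of $\mathbb R\times(0,\infty)$, and $c\le Z_k\le C$.

*Step 2: convergence.* Put $a_k=\sqrt{p_k}$ and $\Delta^2=\sum_k[(a_k^+-a_k)^2+p_k|\xi_k^+-\xi_k|^2]$. The EM ascent inequality gives

$$\ln\ell^+-\ln\ell\ge N\Big[\mathrm{KL}(p^+\|p)+\sum_kp_k^+\mathrm{KL}(h_k^+\|h_k)\Big]\ge c\Delta^2.$$

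The analytic function $\Lambda=\sum_i\ln\sum_ka_k^2h_k(x_i)+N(1-\sum_ka_k^2)$ equals $\ln\ell$ on the run. There $\partial_{a_k}\Lambda=2Na_k(Z_k-1)$ and $\partial_{\xi_k}\Lambda=O(p_k|\xi_k^+-\xi_k|)$, so $|\nabla\Lambda|\le C\Delta$.

Let $D_m$ be the limit of $\ln\ell$ minus its value at iteration $m$. If some $D_m=0$, the run is stationary from then on. Otherwise, the Łojasiewicz inequality near the compact set of limit points gives $D_m^\alpha\le C\Delta_m$ for large $m$ and some $\alpha\in(0,1)$. By concavity, $D_m^{1-\alpha}-D_{m+1}^{1-\alpha}\ge c\Delta_m$, so $\sum_m\Delta_m<\infty$. Hence the proportions converge, as do the values $f(x_i)$ and each $\xi_k$ with positive limiting proportion.

Form $Z$ with the limiting values of $f(x_i)$. Its critical points are isolated. Otherwise, the curve selection lemma would give a nonconstant analytic arc on which $Z^{(1)}=Z^{(2)}=0$. Each $Z(\cdot,v)$ is analytic and nonconstant, so $v$ is nonconstant on the arc, and there is a least $j\ge3$ with $Z^{(j)}\not\equiv0$ on it. Differentiating $Z^{(j-2)}=0$ along the arc gives $Z^{(j)}v'\equiv0$, a contradiction.

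Each remaining component satisfies $\xi^+=\Phi(\xi)+o(1)$, where $\Phi$ is the update with $f$ frozen at its limit. By Jensen's inequality, $\Phi$ strictly increases $Z$ except at its fixed points, which are the critical points of $Z$. So $Z(\xi)$ eventually cannot cross any given noncritical level downwards. There are finitely many critical levels in the compact set, so $Z(\xi)$ converges. All limit points of $\xi$ are then critical, and $\xi^+-\xi\to0$. Thus $\xi$ converges, and the run converges to a fixed point in $\bar\Theta$.

*Step 3: unstable limits are exceptional.* EM maps into the manifold $\mathcal M$ of mixtures having the sample mean and variance. This manifold extends analytically across zero proportions, since its equations can be solved for any component with positive proportion. At a fixed point, restricting the Jacobian to the tangent space of $\mathcal M$ preserves the nonzero eigenvalues.

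On $\Theta$, EM is the composition of two maps. The first sends $\theta$ to the quadratics $\eta_k=\ln(p_kh_k/p_Kh_K)$, $k<K$. It is a submersion. The second sends $\eta$ to $(\sum_it_{ik}(1,x_i,x_i^2))_{k<K}$, which are coordinates on $\mathcal M\cap\Theta$. It is the gradient of $\sum_i\ln(1+\sum_ke^{\eta_k(x_i)})$, whose Hessian is positive definite because no nonzero quadratic vanishes on the sample.

The first map is also a local diffeomorphism on $\mathcal M\cap\Theta$. Indeed, suppose a tangent vector lies in its kernel. It then varies every $\ln(p_kh_k)$ by the same quadratic $P$. Preservation of the moments of $f$ up to order two gives $\int P^2f=0$, so $P=0$. The dimensions agree, which proves the claim. Consequently, preimages of null subsets of $\mathcal M$ under iterates of EM are null in $\Theta$.

At an unstable fixed point, split the tangent space of $\mathcal M$ as $E_1\oplus E_2$, where $E_1\neq0$ corresponds to the eigenvalues of modulus greater than one. Use adapted norms and a small closed coordinate ball. If two distinct points of the ball have a difference $(y_1,y_2)$ with $|y_1|\ge|y_2|$, so do their images, and $|y_1|$ grows by a fixed factor greater than one.

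So the closed set of points whose orbits stay in the ball meets each translate of $E_1$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover the unstable fixed points, and a run converging to one of these points eventually stays in one of the balls. ∎

**Lemma 2** *In dimension $d$, local maxima in $\Theta$ are stable. At a stable point, $Z_k\le1$ for all $k$, and:*

*(a) $\sum_iw_{ik}(1-t_{ik})|z_{ik}|^4\le d(d+2)$;*

*(b) for each $i$, at most one $k$ has $w_{ik}(d+2+|z_{ik}|^4)/2>1$;*

*(c) if $d=1$ and component $k$ has the same mean and variance as another component, then $\sum_iw_{ik}z_{ik}^3=0$.*

**Proof** The Jacobian is block triangular. Its diagonal blocks are the Jacobian of EM for the components with positive proportion and, for each $k$ with $p_k=0$, the number $Z_k$ and the Jacobian of the frozen update $\Phi$ at $\xi_k$. Since $Z_k=1$ when $p_k>0$, stability gives $Z_k\le1$ for all $k$.

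The first block is $I_c^{-1}I_m$, where $I_c$ and $I_m$ are the complete and missing information, and $I_m-I_c$ is the Hessian of $\ln\ell$ (Dempster et al. 1977). Its spectral radius is at most one exactly when $I_m\le I_c$. This proves the first claim.

Write $P_k$ for the variation of $\ln(p_kh_k)$ along a tangent vector. The inequality $I_m\le I_c$ reads

$$\sum_i\Big[\sum_kt_{ik}P_k(x_i)^2-\Big(\sum_kt_{ik}P_k(x_i)\Big)^2\Big]\le\sum_kn_k\int P_k^2h_k.\tag{12}$$

Tangent vectors correspond to families of quadratics with $\sum_kp_k\int P_kh_k=0$. Adding a common constant leaves the left side unchanged and increases the right side. So (12) holds for all quadratics.

If $p_k=0$, then in natural parameters the Jacobian of $\Phi$ is $\mathrm{Cov}_{h_k}^{-1}\mathrm{Cov}_{w_{\cdot k}}$, the covariances being those of the sufficient statistics. Their means agree, so stability gives

$$\sum_iw_{ik}P(x_i)^2\le\int P^2h_k\quad\text{for every quadratic }P.\tag{12'}$$

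For (a), take $P_k=|z|^2$ and the other polynomials zero in (12), or use (12').

For (b), put $\kappa_k=(d+2+|z_{ik}|^4)/2$. This is the sum of the squares, at $z_{ik}$, of the orthonormal Hermite polynomials of degree at most two. So some quadratic $H_k$ has $H_k(x_i)=1$ and $\int H_k^2h_k=1/\kappa_k$. If $p_k=0$, (12') gives $w_{ik}\kappa_k\le1$. If $p_k,p_l>0$, take $P_k=H_k/t_{ik}$ and $P_l=-H_l/t_{il}$ in (12), and keep only the $i$th term on the left:

$$\frac1{t_{ik}}+\frac1{t_{il}}\le\frac1{t_{ik}w_{ik}\kappa_k}+\frac1{t_{il}w_{il}\kappa_l}.$$

Thus $w_{ik}\kappa_k$ and $w_{il}\kappa_l$ cannot both exceed one.

For (c), let $k$ and $l$ coincide. Then (12') holds for them, either directly or by taking $P_k=P/p_k$ and $P_l=-P/p_l$ in (12). With $P=z+\beta z^2$ it gives $2\beta\sum wz^3+\beta^2(\sum wz^4-3)\le0$ for every real $\beta$. Hence $\sum wz^3=0$. ∎

**Lemma 3** *There is an absolute $\epsilon_0>0$ such that, for $d=1$, $K\ge2$ and $\epsilon\le\epsilon_0$, at every stable point:*

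*(a) a wide component with $w_{0k}\le1/3$ is the only wide component;*

*(b) some component is narrow;*

*(c) the component dominant at $x_0$ is wide, and some inlier has $f(x_i)\le54\epsilon$.*

**Proof** Consider a wide component, and put $q=w_{0k}$ and $r=q/(1-q)$. On the inliers, $z_{ik}$ is within $6\epsilon$ of its conditional mean $\bar z$. By (2), $qz_{0k}+(1-q)\bar z=0$ and $qz_{0k}^2+(1-q)\bar z^2=1-O(\epsilon^2)$. Therefore

$$z_{0k}^2=(1-O(\epsilon^2))/r,\qquad\bar z^2=(1-O(\epsilon^2))\,r.\tag{13}$$

If $q\ge1/8$, then $n_k\le8$ and $R_k=4$, so $|\bar z|\le4+6\epsilon$. For small $\epsilon$ we thus have $r\le17$ in all cases.

By (13),

$$q\,\frac{3+z_{0k}^4}{2}=1+\frac{(1-2q)^2-O(\epsilon^2)}{2q}.$$

This exceeds one if $q\le1/3$. By Lemma 2(b), any other wide component then has $q=1/2+O(\epsilon)$.

Let $B=f(x_0)\sum_{i\ge1}1/f(x_i)$. For every wide component, the definition of the weights gives $\ln r=(\bar z^2-z_{0k}^2)/2-\ln B+O(\epsilon)$. With $\psi$ as in (10), this is

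$$\psi(r)=-\ln B+O(\epsilon+\epsilon^2/r).$$

The component with $q=1/2+O(\epsilon)$ gives $\ln B=O(\epsilon)$. The component with $r\le1/2$ then gives $r\psi(r)=O(\epsilon)$. But $\psi$ is decreasing, $\psi(1/2)=3/4-\ln2>0$, and $r\psi(r)\to1/2$ as $r\to0$. So $r\psi(r)$ has a positive lower bound on $(0,1/2]$. This contradiction proves (a).

Since $\sum_kp_kw_{0k}=1/N\le1/3$, some component has $w_{0k}\le1/3$. Thus (b) follows from (a).

If the component dominant at $x_0$ were narrow, we would have $L\le\sqrt N+R=4\sqrt N$, which is false for small $\epsilon$. So it is wide, and

$$\frac1{18}\le1-q=\frac1N\sum_{i\ge1}\frac{h_k(x_i)}{f(x_i)}\le\frac{3\epsilon}{\min_{i\ge1}f(x_i)}.$$

This proves (c). ∎

**Lemma 4** *Partition a univariate sample into $K$ classes, each containing two distinct values, and let $l(i)$ be the class of $x_i$. At the parameter formed by the class proportions, means and variances, put*

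$$a_{ik}=\frac{p_kh_k(x_i)}{p_{l(i)}h_{l(i)}(x_i)},\qquad b_{ik}=2+z_{ik}^2+z_{il(i)}^2.$$

*There is an absolute constant $C$ such that, if for some $0<\eta\le1/C$*

$$\sum_i\sum_{k\ne l(i)}a_{ik}b_{ik}e^{C\eta b_{ik}}<\eta,\tag{14}$$

*then a nonempty open set of starts does not degenerate.*

**Proof** Keep $a_{ik}$, $b_{ik}$ and $z_{ik}$ fixed. Let $U$ be the open set of parameters whose conditional probabilities satisfy $\sum_i\sum_{k\ne l(i)}t_{ik}b_{ik}<\eta$. It contains the parameter of the partition.

On $U$, for each $k$, we have $\sum_i|t_{ik}-1_{l(i)=k}|(1+z_{ik}^2)\le\eta$. The updated proportion and variance are therefore $1+O(\eta)$ times those of the class, and the standardized updated mean is $O(\eta)$. So the updated $\ln(p_kh_k(x_i))$ is within $O(\eta)(1+z_{ik}^2)$ of its value for the partition. This gives $t_{ik}^+\le a_{ik}e^{C\eta b_{ik}}$. By (14), $U$ is invariant, and the variances stay bounded below. ∎

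**Lemma 5** *In the setting of Theorem 3, call $g_i$ short if $g_i\le n^{-0.9}\max_{|j-i|\le3}g_j$.*

*(a) $M$ converges in law to a Poisson variable with mean $1/s$.*

*(b) With probability tending to one, all gaps are at least $n^{-3}$, and every interval of length $n^{-0.95}$ contains at most $n^{0.1}$ inliers. Also, the indices of short gaps lie in $[5,n-5]$ and are more than $3$ apart.*

*(c) Outside an event whose upper limiting probability tends to zero with $\delta$, each pair with $\rho_i\ge sn/2$ has the following properties:*

- *$\rho_i/n$ is at most $1/\delta$, and is more than $\delta$ away from both $s$ and $\sqrt3\,s$;*
- *among the other inliers, the second nearest to its midpoint is at least $1+\delta$ times as far as the nearest;*
- *$g_i\le n^{-1.99}$, and every other such pair is at distance at least $n^{-0.95}$.*

**Proof** Let $Q$ be the quantile function of the mixture. Before normalization we may write $x_i=Q(S_i/S_{n+1})$, where $S_i=E_0+\dots+E_{i-1}$ and the $E_j$ are independent standard exponentials. Then $g_i=Q'(u_i)E_i/S_{n+1}$ for some $u_i\in[S_i,S_{i+1}]/S_{n+1}$.

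Mills' ratio gives $|(\ln Q')'(u)|\le C/(u(1-u))$, which is the condition of Csörgő and Révész (1978). By the strong law of large numbers, the ratios $Q'(u_i)/Q'(u_j)$ with $|i-j|\le3$ are therefore uniformly $O_P(1)$. They are uniformly $1+o_P(1)$ for $n^{0.1}\le i\le n-n^{0.1}$. Moreover,

$$P\big(2\min(E_{i-1},E_{i+1})>rE_i\big)=\frac1{1+r}.\tag{15}$$

In (a) and (c) we may thus discard the extreme indices and replace ratios of gaps by ratios of the $E_j$.

For $r=sn$, the events in (15) form a $2$-dependent sequence. Each has probability $O(1/n)$, and any two have joint probability $O(n^{-2})$. The Chen–Stein bound (Arratia et al. 1989) controls the distance to the Poisson law by the sums, over dependent pairs of indices, of the joint probabilities and of the products of probabilities. Both sums are $O(1/n)$, which proves (a).

For (b), the density is bounded. With probability tending to one, the range before normalization lies in $[1,\ln n]$ and all $E_j$ lie in $[n^{-3/2},2\ln n]$. The bound on gaps follows, and the bound on counts follows from Chernoff's inequality. With probability tending to one, every short gap has $E_i\le n^{-0.85}$. A union bound finishes (b).

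For (c), the expected number of ratios in $(\alpha n,\beta n)$ tends to $1/\alpha-1/\beta$ by (15). This gives the first property.

The second property can fail only if $E_{i-1}/E_{i+1}=1+O(\delta)$, or $E_{i-2}=O(\delta)E_{i-1}$, or $E_{i+2}=O(\delta)E_{i+1}$. Given these four variables, the ratio at $i$ exceeds $sn/3$ with probability at most $6E_{i-1}/(sn)$. By dominated convergence, the expected number of failures tends to zero with $\delta$.

Finally, with limiting probability $1-O(\delta)$, all the indices concerned lie in $[\delta n,(1-\delta)n]$ and are more than $\sqrt n$ apart. There $Q'$ is bounded, so $g_i=O(n^{-2}\ln n)$. The separation of the pairs follows from (b). ∎

## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, **16**, 531–547.

Améndola, C., Drton, M., and Sturmfels, B. (2015). Maximum likelihood estimates for Gaussian mixtures are transcendental, arXiv:1508.06958.

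Archambeau, C., Lee, J.A., and Verleysen, M. (2003). On convergence problems of the EM algorithm for finite Gaussian mixtures, *Proceedings of ESANN 2003*.

Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method, *Annals of Probability*, **17**, 9–25.

Balanov, A., and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights, arXiv:2612.34252.

Biernacki, C., and Chrétien, S. (2003). Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM, *Statistics & Probability Letters*, **61**, 373–382.

Csörgő, M., and Révész, P. (1978). Strong approximations of the quantile process, *Annals of Statistics*, **6**, 882–894.

Day, N.E. (1969). Estimating the components of a mixture of normal distributions, *Biometrika*, **56**, 463–474.

Dempster, A.P., Laird, N.M., and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm, *Journal of the Royal Statistical Society B*, **39**, 1–38.

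Hathaway, R.J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions, *Annals of Statistics*, **13**, 795–800.

Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location–scale mixtures, *Annals of Statistics*, **32**, 1313–1340.

Ingrassia, S., and Rocci, R. (2011). Degeneracy of the EM algorithm for the MLE of multivariate Gaussian mixtures and dynamic constraints, *Computational Statistics & Data Analysis*, **55**, 1715–1725.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., and Jordan, M.I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences, *Advances in Neural Information Processing Systems*, **29**.

Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points, *Mathematical Programming*, **176**, 311–337.

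Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory, *Annals of Statistics*, **11**, 86–94.

Redner, R.A., and Walker, H.F. (1984). Mixture densities, maximum likelihood and the EM algorithm, *SIAM Review*, **26**, 195–239.
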